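\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\rea}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfy}{\mathbf{y}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\adj}{adj}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{On-Line Parameter Estimation under Disturbances: An Exact Solvability Condition and Designs via Dynamic Regressor Extension and Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper determines when all the identifiable parameters of a perturbed linear regression can be estimated on line. The disturbance is only known to lie in a given linear space of continuous signals, and estimators must be causal and continuous in the data. An estimator that succeeds for every regressor exists if and only if this space is a countable union of closed sets, in the topology of uniform convergence on bounded intervals. When the sets can be chosen convex and increasing, the problem is solved by dynamic regressor extension and mixing, with scalar regressors that fail to be square integrable exactly for the identifiable parameters. Finite-dimensional designs are given for disturbances that decay exponentially at an unknown rate and, with random sampling and almost sure convergence, for classes of Orlicz type. For the class of all disturbances that tend to zero the problem has no solution. The construction extends to factorisable nonlinear regressions, where monotonicity is removed at the price of a finite-dimensional minimisation.
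\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec1}

This article identifies the classes of disturbances under which the identifiable parameters of a regression can be recovered on line. Its starting point is the Dynamic Regressor Extension and Mixing (DREM) procedure of Aranovskiy, Bobtsov, Ortega and Pyrkin \cite{ABOP}, which turns a linear regression into scalar ones with a common regressor $\phi$. Proposition 1 of \cite{ABOP} gives parameter convergence when $\phi\notin\cL_2$, even if the filtered data carry exponentially decaying errors. How to choose the filters so that this condition holds was left open there.

For exact data the question is now well understood. The relation with persistency of excitation (PE) is studied in \cite{AUKV,YO}. The estimators of \cite{WOBRY,ORA} converge exponentially under interval excitation, which is equivalent to identifiability. For perturbed data the typical guarantees are boundedness or an error bound under interval excitation \cite{ORA,JSS}, input-to-state stability under PE \cite{BAK}, and arbitrarily small errors under PE and independence assumptions \cite{GL}. Square integrable disturbances are a classical special case, in which least squares recovers every parameter that the data determine.

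Call an estimator \emph{complete} for a linear space $\cW$ of continuous disturbances if it has this last property for every regressor. Throughout, estimators are causal and continuous in the data. For linear regressions the following is proved.
\begin{itemize}
\item If $\cW$ is an increasing union of closed convex sets, there is a complete DREM estimator. Its $i$-th scalar regressor lies outside $\cL_2$ if and only if the $i$-th parameter is identifiable (Proposition \ref{pro1}). The sufficient condition of \cite{ABOP} thus becomes one that no method can weaken. The extension step may need the whole past of the data.
\item Finite-dimensional complete estimators exist for exponential decay at an unknown rate (Proposition \ref{pro2}). With one random sample per unit of time they also exist for classes of Orlicz type, convex or not, with almost sure convergence for each fixed set of data (Proposition \ref{pro3}).
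\item A complete estimator, deterministic or randomised, exists \emph{if and only if} $\cW$ is a countable union of closed sets (Proposition \ref{pro4}). Even for bounded data, none exists for the signals that tend to zero, and none is complete for both $\cL_1$ and $\cL_2$ (Proposition \ref{pro5}).
\end{itemize}
Topological criteria of this kind are known in hypothesis testing \cite{DP} and in worst-case identification \cite{TDT,KT}. They concern the set of models, the description of the noise being fixed. To our knowledge, the criterion on the disturbance class is new. Techniques borrowed from other work are credited where they are used.

The second problem of \cite{ABOP} concerns regressions with factorisable nonlinearities, some of them monotonic. For the classes of Propositions \ref{pro1} and \ref{pro3} we replace both the monotonicity and the excitation assumption by identifiability (Proposition \ref{pro6}). This requires a finite-dimensional, possibly nonconvex, minimisation at each step.

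Section \ref{sec2} treats linear regressions and Section \ref{sec3} nonlinear ones. Section \ref{sec4} lists the limitations of the results and some open questions.\\

\noindent{\bf Notation} The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $e_i$ is the $i$-th unit vector. $\cC$ is the space of continuous signals $f:\rea_+\to\rea^n$ with the seminorms $\|f\|_t:=\max_{s\le t}|f(s)|$. It is separable, locally convex and completely metrisable. Topological terms refer to $\cC$ unless stated otherwise. An $F_\sigma$ set is a countable union of closed sets, and a $G_\delta$ set is a countable intersection of open sets. When $\cL_p$ denotes a class of disturbances, only its continuous members are meant. The estimation error is $\tilde\theta:=\hat\theta-\theta$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Consistent Estimation for Perturbed Linear Regressions}
\label{sec2}

We first construct the DREM estimator and two finite-dimensional designs. The general solvability result follows in Subsection \ref{subsec25}.

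\subsection{Standard procedure and the identifiability condition}
\label{subsec21}

Consider the regression
\begin{equation}
\label{y}
y(t)=m^\top(t)\theta+w(t),\qquad w\in\cW,
\end{equation}
where $y:\rea_+\to\rea^n$ and $m:\rea_+\to\rea^{q\times n}$ are continuous and measured, and $\theta\in\rea^q$ is unknown. The \emph{disturbance class} $\cW$ is a known linear subspace of $\cC$, so no bound on the size of $w$ is available.

In \cite{ABOP}, where $n=1$, $w=0$ and $m$ is bounded, the regression is stacked with $q-1$ filtered copies of itself to give $Y_e=M_e\theta$. With $Y:=\adj\{M_e\}Y_e$ and $\phi_i:=\phi:=\det\{M_e\}$, the estimator
\begin{equation}
\label{grad}
\dot{\hat\theta}_i=\gamma_i\phi_i\,(Y_i-\phi_i\hat\theta_i),\qquad \gamma_i>0,
\end{equation}
converges if $\phi\notin\cL_2$. We shall keep \eqref{grad} and change the signals that drive it.

Define the subspace
\[
\cN:=\{v\in\rea^q\;|\;m^\top v\in\cW\}.
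\]
For $v\in\cN$ the pairs $(\theta,w)$ and $(\theta+v,w-m^\top v)$ produce the same data. Hence no method, on line or off line, recovers $\theta_i$ for all $\theta$ and all $w\in\cW$ unless
\begin{equation}
\label{id}
v\in\cN\quad\Longrightarrow\quad v_i=0.
\end{equation}
We call $\theta_i$ \emph{identifiable} if \eqref{id} holds. For $\cW=\{0\}$, identifiability of all the parameters is interval excitation.

\begin{definition}
\label{def1}
An \emph{estimator} is a family of maps $(m,y)\mapsto\hat\theta(t)\in\rea^q$, $t\ge0$, defined for all continuous data, such that $\hat\theta(t)$ depends only on the data on $[0,t]$ and is continuous with respect to them in the uniform norm. It is \emph{complete} for $\cW$ if, for all $m$, $\theta$ and $w\in\cW$, we have $\hat\theta_i(t)\to\theta_i$ whenever $\theta_i$ is identifiable. A \emph{randomised} estimator depends in addition, measurably, on a random seed. It is complete if this convergence holds almost surely for each fixed $(m,\theta,w)$.
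\end{definition}

Estimators given by forward complete differential equations with locally Lipschitz right hand sides and output maps satisfy the continuity requirement.

\subsection{Proposed extension and mixing procedure}
\label{subsec22}

\begin{assumption}
\label{ass1}
$\cW$ is the union of closed convex sets $K_1\subset K_2\subset\cdots$.
\end{assumption}

The assumption holds for every closed subspace and for $\cL_p$, $1\le p\le\infty$. It also holds for the following classes, where $K_k$ is defined by the condition on the right.
\begin{center}
\begin{tabular}{ll}
transients of unknown duration & $w(t)=0$ for $t\ge k$\\
exponential decay at an unknown rate & $|w(t)|\le ke^{-t/k}$\\
algebraic decay with an unknown exponent & $|w(t)|\le k(1+t)^{-1/k}$\\
oscillations with bounded integral & $|\int_0^tw(s)ds|\le k$\\
energy growth of a given order $\alpha\ge0$ & $\int_0^t|w(s)|^2ds\le k(1+t)^\alpha$
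\end{tabular}
\end{center}

The extension step uses linear functionals that test membership in $\cW$. They do not depend on the regressor.

\begin{lemma}
\label{lem1}
Assumption \ref{ass1} holds if and only if
\begin{equation}
\label{tests}
\cW=\Big\{f\in\cC\;\Big|\;\sup_{j\ge1}\omega_j(\nu)|a_j(f)|<\infty\ \text{ for some }\nu\ge1\Big\},
\end{equation}
where each \emph{test} $a_j$ is a continuous linear functional that depends only on the restriction of $f$ to $[0,j]$, and each \emph{weight} $\omega_j:[1,\infty)\to\rea_+$ is continuous and nonincreasing.
\end{lemma}

\begin{proof}
Given \eqref{tests}, take $K_k:=\{f\;|\;\omega_j(k)|a_j(f)|\le k\text{ for all }j\}$.

Conversely, replace $K_k$ by $K_k\cap(-K_k)$ and drop the finitely many empty sets. The union is still $\cW$, and the sets are now symmetric and contain $0$. For each $f\notin K_k$ the Hahn--Banach theorem gives a continuous linear functional $a$ with $\sup_{K_k}|a|\le1<a(f)$. The open sets $\{a>1\}$ cover the complement of $K_k$, and countably many suffice because $\cC$ is separable and metrisable. Thus $K_k=\{f\;|\;|a(f)|\le1\text{ for all }a\in A_k\}$ with $A_k$ countable.

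List the pairs $(a,k)$ with $a\in A_k$ as $(a_j,k_j)$. Every continuous linear functional depends on a bounded interval only. By inserting pairs $(0,1)$ we may therefore assume that the list is infinite and that $a_j$ depends only on $[0,j]$. Let $\omega_j(\nu)$ equal $1$ for $\nu\le k_j$, vanish for $\nu\ge k_j+1$, and be affine in between.

If $f\in K_k$ and $\omega_j(k)\ne0$, then $k_j\ge k$, so $|a_j(f)|\le1$. If instead the supremum in \eqref{tests} is at most $B>0$, take an integer $k\ge\nu$. Then $|a(f)|\le B$ for all $a\in A_k$, so $f\in BK_k\subset\cW$.
\end{proof}

Each test applied to \eqref{y} gives one new equation. The mixing step compresses these equations into a triangular array of fixed size $N\times N$. Start from $R_0:=I_N$. When a row $x_j\in\rea^{1\times N}$ arrives, set $x:=x_j$ and perform the following stages $l=1,\dots,N$. Let $r$ be the $l$-th row of the array, and let $d$ and $\xi$ be the $l$-th entries of $r$ and $x$. Put
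\[
d^+:=\max\{d,|\xi|\},\qquad s:=\frac{d}{d^+},\qquad c:=\frac{\xi}{d^+},
\]
and replace $r$ and $x$ by
\begin{equation}
\label{array}
\begin{bmatrix}r^+\\ x^+\end{bmatrix}
:=\begin{bmatrix}s&(1-s^2)c\\ -c&s\end{bmatrix}
\begin{bmatrix}r\\ x\end{bmatrix}.
\end{equation}
The array obtained after stage $N$ is $R_j$.

At each stage either $s=1$ or $|c|=1$. It follows that the matrix in \eqref{array} has determinant one, and that the $l$-th entries of $r^+$ and $x^+$ are $d^+$ and $0$. By induction, $R_j$ is upper triangular, its diagonal entries are nondecreasing in $j$ and at least one, and the row leaving stage $N$ is zero. In particular $R_j$ depends continuously on $x_1,\dots,x_j$.

The recursion is a maximum-norm analogue of Givens triangularisation \cite{GEN}. The telescoping argument in the next proof is akin to the doubling technique of \cite{CHA}. What matters is that the constants do not depend on the number of rows or on their conditioning.

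\begin{lemma}
\label{lem2}
For $\zeta\in\rea^N$ and $J\ge1$ let $S_J(\zeta):=\max\{|\zeta|_\infty,|x_1\zeta|,\dots,|x_J\zeta|\}$. Then
\begin{equation}
\label{twosided}
3^{-N}S_J(\zeta)\le|R_J\zeta|_\infty\le3^NS_J(\zeta).
\end{equation}
\end{lemma}

\begin{proof}
Fix a stage $l$. At step $j$, let $\alpha_j$, $\beta_j$ and $z_j$ be the products with $\zeta$ of the incoming, outgoing and updated stored rows, and let $d_j$ be the updated diagonal entry. Thus $z_0=\zeta_l$, $d_0=1$, $s_j=d_{j-1}/d_j$, $|c_j|\le1$ and
\begin{equation}
\label{fwd}
z_j=s_jz_{j-1}+(1-s_j^2)c_j\alpha_j,\qquad \beta_j=s_j\alpha_j-c_jz_{j-1}.
\end{equation}
Write $B_l:=\max_{j\le J}|\alpha_j|$ for stage $l$, and $B_{N+1}:=0$. Then $B_{l+1}=\max_{j\le J}|\beta_j|$.

Suppose that $|\zeta_l|\le B$ and $B_l\le B$. Since $2s+1-s^2\le2$, induction in \eqref{fwd} gives $|z_j|\le2B$, and then $B_{l+1}\le3B$. Starting from $B=S_J(\zeta)$ at the first stage, we get $|z_J|\le2\cdot3^{l-1}S_J(\zeta)$ at stage $l$. This is the upper bound.

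Inverting \eqref{fwd} yields
\begin{equation}
\label{bwd}
z_{j-1}=s_jz_j-(1-s_j^2)c_j\beta_j,\qquad \alpha_j=c_jz_j+s_j\beta_j.
\end{equation}
Divide the first identity by $d_{j-1}$ and use $1-s_j^2\le2(1-s_j)$ to get
\[
\frac{|z_{j-1}|}{d_{j-1}}\le\frac{|z_j|}{d_j}+2B_{l+1}\Big(\frac1{d_{j-1}}-\frac1{d_j}\Big).
\]
Summing, and using $d_j\le d_J$, gives $|z_j|\le|z_J|+2B_{l+1}$ for $0\le j\le J$. With the second identity in \eqref{bwd},
\[
\max\{|\zeta_l|,B_l\}\le|R_J\zeta|_\infty+3B_{l+1}.
\]
Backward induction from $B_{N+1}=0$ gives $S_J(\zeta)\le(1+3+\dots+3^{N-1})|R_J\zeta|_\infty$, which implies the lower bound.
\end{proof}

It remains to choose the level $\nu$ in \eqref{tests}. A level that is too low leaves the weighted disturbance unbounded, while a level that rises too fast discards the excitation. We let the array set it.

One array, of size $N=q+1$, is used for each parameter $\theta_i$. Reorder the parameters so that $i=q$, and feed the array with
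\begin{equation}
\label{rows}
x_j:=\omega_j(\nu_{j-1})\begin{bmatrix}a_j(m^\top e_1)&\cdots&a_j(m^\top e_q)&a_j(y)\end{bmatrix},
\qquad \nu_j:=(R_j)_{qq}.
\end{equation}
The $q$-th row of $R_j$ has the form $[\,0\ \cdots\ 0\ \ \nu_j\ \ \sigma_j\,]$. The first $q$ columns of the array, and the coefficients $s,c$ of the first $q$ stages, depend on $m$ only. Hence $\nu_j$ depends on $m$ only and $\sigma_j$ is linear in $y$. The sequence $\nu_j$ is nondecreasing, so there are two cases.

\emph{Case 1: $\nu_j\to\infty$.} The upper bound in \eqref{twosided} with $\zeta=\col(-\theta,1)$ gives
\[
|\sigma_J-\nu_J\theta_q|\le3^{q+1}\max\Big\{1,\ |\theta|_\infty,\ \sup_j\omega_j(\nu_{j-1})|a_j(w)|\Big\}.
\]
The supremum is finite, because $\nu_{j-1}$ eventually exceeds a level for which $w$ satisfies \eqref{tests}. Thus $\sigma_J/\nu_J\to\theta_q$ for all $\theta$ and all $w\in\cW$. In particular, $\theta_q$ is identifiable.

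\emph{Case 2: $\nu_j\le\bar\nu$ for all $j$.} By back substitution there is $v^J\in\rea^q$ with $v^J_q=1$ and $R_J\col(v^J,0)=\nu_Je_q$. The lower bound in \eqref{twosided} and the monotonicity of the weights give
\[
|v^J|_\infty\le3^{q+1}\bar\nu,\qquad
\omega_j(\bar\nu)|a_j(m^\top v^J)|\le3^{q+1}\bar\nu\quad(j\le J).
\]
A limit point $v$ of $v^J$ satisfies the last inequality for all $j$. So $v\in\cN$ and $v_q=1$, that is, $\theta_q$ is not identifiable.

The scalar regression is now defined by $\phi_i=Y_i=0$ on $[0,1)$ and
\begin{equation}
\label{scalar}
\phi_i(t):=\sqrt{1-\frac{\nu_{j-1}}{\nu_j}},\qquad
Y_i(t):=\phi_i(t)\frac{\sigma_j}{\nu_j},\qquad t\in[j,j+1),\ j\ge1.
\end{equation}
Since $\prod_{j\le J}(1-\phi_i^2(j))=1/\nu_J$, we have $\phi_i\notin\cL_2$ exactly in Case 1. The error equation of \eqref{grad} is
\[
\dot{\tilde\theta}_i=-\gamma_i\phi_i^2(\tilde\theta_i-\delta_i),\qquad
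\delta_i(t):=\frac{\sigma_j}{\nu_j}-\theta_i\quad\text{on }[j,j+1).
\]
In Case 1 this is, in the time scale $\int_0^t\phi_i^2$, a stable first order filter whose input tends to zero. We have proved the first main result.

\begin{proposition}
\label{pro1}
Consider the regression \eqref{y} with any continuous $m$ and a class $\cW$ that satisfies Assumption \ref{ass1}. Take any tests and weights as in Lemma \ref{lem1}, and drive \eqref{grad} with the signals defined by \eqref{array}, \eqref{rows} and \eqref{scalar}. For each $i$, any gain $\gamma_i>0$ and any $\hat\theta_i(0)$,
\[
\theta_i\text{ is identifiable}\quad\Longleftrightarrow\quad
\phi_i\notin\cL_2\quad\Longleftrightarrow\quad
\lim_{t\to\infty}\tilde\theta_i(t)=0\ \text{ for all }\theta\in\rea^q,\ w\in\cW.
\]
In particular, this DREM estimator is complete for $\cW$. \qed
\end{proposition}

\begin{remark}
As in \cite{ABOP}, $\phi_i$ is bounded and depends on the regressor only, and $Y_i$ is linear in $y$. The condition is now separate for each parameter, so unidentifiable parameters do not obstruct the others. The mixing step needs $O(q^2)$ states per parameter. The memory needed by the tests depends on $\cW$, which motivates the next two subsections.
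\end{remark}

\subsection{First example: exponentially decaying disturbances}
\label{subsec23}

Exponentially decaying terms, like those that arise from initial conditions in \cite{ABOP}, belong to
\[
\cE:=\Big\{w\in\cC\;\Big|\;\int_0^\infty e^{\lambda t}|w(t)|^2dt<\infty\ \text{ for some }\lambda>0\Big\}.
\]
For this class the feedback from the array to the weights has a smooth counterpart. It is built on Kreisselmeier's extension \cite{KRE}; a different feedback from the information matrix appears in bounded-gain forgetting \cite{SL}. For each $i$ let
\begin{equation}
\label{ode}
\begin{aligned}
\dot M_e&=\omega\,mm^\top,\quad M_e(0)=I_q,&\qquad \dot Y_e&=\omega\,my,\quad Y_e(0)=0,\\
\nu&:=\frac1{(M_e^{-1})_{ii}},& \omega&:=\nu\exp\Big(\frac{t}{1+\ln\nu}\Big),
\end{aligned}
\end{equation}
and take $\hat\theta_i:=e_i^\top\adj\{M_e\}Y_e/\det\{M_e\}$. Note that $\det\{M_e\}\ge1$.

\begin{proposition}
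\label{pro2}
The estimator \eqref{ode} is complete for $\cE$. If $m$ is PE, that is, $\int_t^{t+T}mm^\top\ge\delta I_q$ for some $T,\delta>0$ and all $t\ge0$, then it converges exponentially for every $w\in\cE$.
\end{proposition}

\begin{proof}
We have $\nu=\min\{v^\top M_ev\;|\;v_i=1\}$, with minimiser $\nu M_e^{-1}e_i$. So $\nu$ is nondecreasing and $1\le\nu\le(M_e)_{ii}$. Then $\frac{d}{dt}(M_e)_{ii}\le e^t|m^\top e_i|^2(M_e)_{ii}$, so $\omega$ is bounded on bounded intervals and the solution is global.

Suppose that $\nu(t)\le\bar\nu$ for all $t$. The sets $\{v\;|\;v_i=1,\ v^\top M_e(t)v\le\bar\nu\}$ are nonempty, compact and decreasing. A common point satisfies $\int_0^\infty e^{t/(1+\ln\bar\nu)}|m^\top v|^2dt\le\bar\nu$, so $\theta_i$ is not identifiable. Hence identifiability implies $\nu\to\infty$.

From \eqref{ode}, $Y_e-M_e\theta=-\theta+\int_0^t\omega\,mw$. Multiply on the left by $v^\top$, where $v$ is the minimiser at time $t$. The Cauchy--Schwarz inequality and $|v|^2+\int_0^t\omega|m^\top v|^2=\nu(t)$ give
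\begin{equation}
\label{cs}
\tilde\theta_i^2(t)\le\frac{|\theta|^2}{\nu(t)}
+\int_0^t\frac{\nu(s)}{\nu(t)}\exp\Big(\frac{s}{1+\ln\nu(s)}\Big)|w(s)|^2ds.
\end{equation}
If $\nu\to\infty$, then $1/(1+\ln\nu(s))\le\lambda$ for large $s$, and the right hand side tends to zero by dominated convergence.

Under PE, $\omega\ge\nu$ implies $\nu(t+T)\ge(1+\delta)\nu(t)$. With $\mu:=\ln(1+\delta)/T$ we get $\nu(s)/\nu(t)\le(1+\delta)e^{-\mu(t-s)}$ for $s\le t$. In particular, the exponential factor in \eqref{cs} is bounded. Therefore $\tilde\theta_i^2(t)=O(e^{-\min\{\mu,\lambda\}t})$.
\end{proof}

\begin{remark}
A signal $f$ with Lipschitz constant $L>0$ satisfies $|f(t)|^3\le3L\int_t^\infty|f|^2$. For Lipschitz regressors, \eqref{ode} therefore recovers $\theta$ as soon as \emph{no signal $m^\top v$ with $v\ne0$ decays exponentially}. With $\omega\equiv1$ the same proof gives the classical fact that least squares is complete for $\cL_2$.
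\end{remark}

\subsection{Second example: classes of Orlicz type}
\label{subsec24}

Let $\rho_k:\rea_+\times\rea_+\to[0,1]$, $k\ge1$, be Borel in the first argument, continuous and nondecreasing in the second, and such that
\[
\rho_k(t,0)=0,\qquad \rho_{k+1}(t,2x)\le\rho_k(t,x).
\]
Then $\rho_{k+1}(t,x+x')\le\rho_k(t,x)+\rho_k(t,x')$, so
\begin{equation}
\label{orl}
\cW:=\Big\{w\in\cC\;\Big|\;\int_0^\infty\rho_k(t,|w(t)|_\infty)\,dt<\infty\ \text{ for some }k\Big\}
\end{equation}
is a linear space. No convexity is assumed.

For instance, let $\rho_k=\min\{1,G(2^{-k}x)\}$ with $G$ continuous, nondecreasing and $G(0)=0$. Then \eqref{orl} contains the Orlicz space of $G$ and has the same bounded members. For bounded regressors the two spaces thus give the same identifiable parameters. In this sense \eqref{orl} covers $\cL_p$ for every $0<p<\infty$ and, with $\rho_k=\min\{1,(2^{-k}x)^k\}$, the union of all these spaces.

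We use a single sample as the $j$-th test. Draw $t_j\in[j-1,j]$, $\iota_j\in\{1,\dots,n\}$ and $u_j\in(0,1)$, uniformly and all independently. Set
\begin{equation}
\label{rand}
a_j(f):=f_{\iota_j}(t_j),\qquad
\omega_j(k):=\frac1{\sup\{x\ge0\;|\;\rho_k(t_j,x)\le u_j\}},
\end{equation}
with $1/\infty=0$ and affine interpolation between integer levels. The supremum is positive, and
\begin{equation}
\label{thr}
\omega_j(k)\,x>1\ \Longleftrightarrow\ \rho_k(t_j,x)>u_j,\qquad\qquad
\omega_j(k+1)\le\tfrac12\omega_j(k).
\end{equation}
Random scalings of this type are used for subspace embeddings in \cite{WZ,ALSZZ}. Here they must work over an infinite horizon for uncountably many directions at once, which is achieved with a zero--one law.

\begin{proposition}
\label{pro3}
For every class \eqref{orl}, the DREM estimator of Proposition \ref{pro1} with the tests and weights \eqref{rand} is a complete randomised estimator. It reads one sample per unit of time and has $O(q^2)$ states per parameter.
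\end{proposition}

\begin{proof}
Let $\cW'$ be the random class given by the right hand side of \eqref{tests}, and let $\cN':=\{v\;|\;m^\top v\in\cW'\}$. For every seed the estimator is complete for $\cW'$. It suffices to show that, almost surely, $w\in\cW'$ and $\cN'=\cN$.

Fix $f\in\cC$ and $k$. The events $\{\omega_j(k)|a_j(f)|>1\}$ are independent. By \eqref{thr}, the probability of the $j$-th one lies between $1/n$ and $1$ times $\int_{j-1}^j\rho_k(t,|f(t)|_\infty)dt$. We apply the two Borel--Cantelli lemmas. If $f\in\cW$, then for some $k$ almost surely finitely many events occur, so $f\in\cW'$. If $f\notin\cW$, then almost surely infinitely many occur for every $k$. This excludes $f\in\cW'$, because $\sup_j\omega_j(k)|a_j(f)|\le2^l$ implies $\sup_j\omega_j(k+l)|a_j(f)|\le1$. Hence
\begin{equation}
\label{01}
\Pr\{f\in\cW'\}=1\ \text{ if }f\in\cW,\qquad \Pr\{f\in\cW'\}=0\ \text{ otherwise.}
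\end{equation}

Next, for $z\in\rea^q$ and any $j_0\ge1$,
\[
\operatorname{dist}(z,\cN')=\inf_k\,\sup_{J\ge j_0}\,\min_{v\in\rea^q}
\Big\{|z-v|+\frac1k\max_{j_0\le j\le J}\omega_j(k)|a_j(m^\top v)|\Big\}.
\]
Indeed, the supremum and the minimum can be exchanged, since the functions are continuous, coercive and nondecreasing in $J$. After the exchange, the infimum over $k$ of the second term is $0$ for $v\in\cN'$ and $\infty$ otherwise.

In the displayed formula the minimum equals an infimum over rational $v$. So the distance is a measurable function of the draws with $j\ge j_0$, for every $j_0$. By Kolmogorov's zero--one law it is almost surely constant. Applying this to all rational $z$ shows that $\cN'$ almost surely equals a deterministic subspace. By \eqref{01} with $f=m^\top v$, that subspace is $\cN$.
\end{proof}

\subsection{A general result}
\label{subsec25}

We now allow any linear space of disturbances and any estimator in the sense of Definition \ref{def1}. The sufficiency proof follows the principle of preferring the simplest explanation of the data, as in \cite{TDT,KT}. The necessity proof is a category argument in the spirit of \cite{DP}. It reconstructs $\cW$ from the responses of the estimator.

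\begin{proposition}
\label{pro4}
Let $n,q\ge1$ and let $\cW$ be a linear subspace of $\cC$. The following are equivalent.
\begin{itemize}
\item[(i)] $\cW$ is an $F_\sigma$ set.
\item[(ii)] There is a complete estimator for $\cW$.
\item[(iii)] There is a complete randomised estimator for $\cW$.
\end{itemize}
\end{proposition}

\begin{proof}
(i)$\Rightarrow$(ii). Write $\cW=\bigcup_kK_k$ with $K_k$ closed, and let $\kappa(f):=\min\{k\;|\;f\in K_k\}$ for $f\in\cW$. Define
\[
V_t(\vartheta):=|\vartheta|+\inf_{f\in\cW}\big\{\kappa(f)+t\,\|y-m^\top\vartheta-f\|_t\big\},
\]
\begin{equation}
\label{mean}
\pi_t(\vartheta):=\max\{0,\,1+\min V_t-V_t(\vartheta)\},\qquad
\hat\theta(t):=\frac{\int\vartheta\,\pi_t(\vartheta)d\vartheta}{\int\pi_t(\vartheta)d\vartheta}.
\end{equation}
The infimum is a Lipschitz function of $y-m^\top\vartheta$ for the seminorm $\|\cdot\|_t$. So $V_t$ is jointly continuous in $\vartheta$ and the data. The function $\pi_t$ has maximum one and vanishes for $|\vartheta|>1+V_t(0)$. Hence \eqref{mean} is well defined, causal and continuous in the data.

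Let $B:=1+|\theta|+\kappa(w)$. Since $V_t(\theta)\le B-1$, the support of $\pi_t$ lies in the compact set $Z_t:=\{V_t\le B\}$. These sets decrease with $t$. If $\vartheta$ belongs to all of them, then for each $t>0$ there is $f_t\in\cW$ with
\[
\kappa(f_t)\le B+1,\qquad \|y-m^\top\vartheta-f_t\|_t\le(B+1)/t.
\]
Thus $y-m^\top\vartheta$ belongs to the closed set $\bigcup_{k\le B+1}K_k$, and so $\theta-\vartheta\in\cN$. If $\theta_i$ is identifiable, compactness gives $\max_{\vartheta\in Z_t}|\vartheta_i-\theta_i|\to0$. Therefore $\hat\theta_i(t)\to\theta_i$.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). For $b,f\in\cC$ run the estimator on the data
\[
m^\top=\begin{bmatrix}b+f&0&\cdots&0\end{bmatrix},\qquad y=f.
\]
Clip $\hat\theta_1(t)$ to $[0,1]$ and call its expectation $h_t(b,f)$. By bounded convergence, $h_t$ is continuous on $\cC\times\cC$. If exactly one of $b,f$ is in $\cW$, then $b+f\notin\cW$ and $\theta_1$ is identifiable. The data equal those produced by $(\theta,w)=(0,f)$, and also by $(\theta,w)=(e_1,-b)$. Completeness therefore gives, as $t\to\infty$,
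\begin{align}
b\notin\cW,\ f\in\cW&\quad\Longrightarrow\quad h_t(b,f)\to0,\label{h0}\\
b\in\cW,\ f\notin\cW&\quad\Longrightarrow\quad h_t(b,f)\to1.\label{h1}
\end{align}
For a countable set $D\subset\cW$ define the $F_\sigma$ set
\[
F(D):=\bigcup_{b\in D}\ \bigcup_{k\ge1}\ \big\{f\in\cC\;\big|\;h_t(b,f)\le\tfrac12\ \text{ for all }t\ge k\big\}.
\]
By \eqref{h1}, $F(D)\subset\cW$. Choose $D$ dense in $\cW$. If $F(D)=\cW$ we are done.

Otherwise take $f\in\cW\setminus F(D)$ and consider, in the closure $\overline{\cW}$, the set
\[
U:=\bigcap_{k\ge1}\ \bigcup_{t\ge k}\ \big\{b\in\overline{\cW}\;\big|\;h_t(b,f)>\tfrac12\big\}.
\]
It contains $D$, so it is a dense $G_\delta$ subset of the complete space $\overline{\cW}$. By \eqref{h0}, $U\subset\cW$. For each $g\in\overline{\cW}$, Baire's theorem shows that $U$ meets $g-U$. Hence $g\in U+U\subset\cW$. So $\cW$ is closed, and (i) holds in this case too.
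\end{proof}

The obstruction persists for bounded data, which is the setting of \cite{ABOP}. We say that an estimator is complete \emph{on bounded data} if the convergence in Definition \ref{def1} holds whenever $m$ and $w$ are bounded.

\begin{proposition}
\label{pro5}
Let $\cW$ contain all compactly supported signals of $\cC$, but not all bounded ones. Suppose that an estimator, possibly randomised, is complete for $\cW$ on bounded data.
\begin{itemize}
\item[(a)] $\cW\cap\cL_\infty$ is an $F_\sigma$ set, and it is not closed under uniform convergence on $\rea_+$.
\item[(b)] If the same estimator is complete on bounded data for another such class $\cW_1$, then $\cW_1\cap\cL_\infty=\cW\cap\cL_\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
The limits \eqref{h0} and \eqref{h1} remain valid for bounded $b$ and $f$. Fix a bounded $g\notin\cW$. Let $X$ be the set of continuous functions $\chi:\rea_+\to[0,1]$, with uniform convergence on bounded intervals. It is completely metrisable and has a countable dense subset $X_0$ of compactly supported functions. With $D:=\{\chi g\;|\;\chi\in X_0\}\subset\cW$ we claim that
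\begin{equation}
\label{rec}
\cW\cap\cL_\infty=F(D)\cap\cL_\infty.
\end{equation}
The inclusion $\supset$ follows from \eqref{h1}. Suppose that a bounded $f$ lies in $\cW\setminus F(D)$. The functions $\chi$ such that $h_t(\chi g,f)>\frac12$ for arbitrarily large $t$ form a dense $G_\delta$ subset of $X$, and $\chi g\in\cW$ for each of them by \eqref{h0}. By Baire's theorem this subset contains some $\chi$ together with $1-\chi$. Then $g\in\cW$, a contradiction. This proves \eqref{rec}.

Since $\cL_\infty$ is an $F_\sigma$ set, \eqref{rec} gives $\cW\cap\cL_\infty=\bigcup_kK_k$ with $K_k$ closed. If this space were complete in the supremum norm, some $K_k$ would contain one of its balls, again by Baire's theorem. So, for some $w_0\in\cW$ and $\varepsilon>0$, it would contain $w_0+\varepsilon\chi g$ for all $\chi\in X_0$. Being closed in $\cC$, it would contain $w_0+\varepsilon g$, which is impossible. This proves (a).

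For (b), choose the bounded signal $g$ outside both classes. This is possible because a linear space is not the union of two proper subspaces. The right hand side of \eqref{rec} is then the same for $\cW$ and $\cW_1$.
\end{proof}

\subsection{Discussion}
\label{subsec26}

\begin{itemize}
\item[R1.] \emph{Comparison with the original condition.} Let $n=1$, let $m$ be bounded, and let the operators of \cite{ABOP} be delays or exponentially stable linear time-invariant filters. If $m^\top v\in\cL_2$, then $M_ev\in\cL_2$, and so $\phi v=\adj\{M_e\}M_ev\in\cL_2$. Hence $\phi\notin\cL_2$ implies that all parameters are identifiable for every class $\cW\subset\cL_2$. The converse fails for $\cW=\cE$. With
\[
m(t)=\col\big(1,\,e^{-\sqrt t}\,\big)
\]
all these operators give $\phi\in\cL_2$, whereas \eqref{ode} converges for every $w\in\cE$.

\item[R2.] \emph{Classes with no complete estimator.} Proposition \ref{pro5}(a) excludes the classes defined by each of the conditions
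\[
w(t)\to0,\qquad \frac1t\int_0^t|w|^2\to0,\qquad \frac1t\int_0^tw\to0.
\]
In each case the bounded members are closed under uniform limits. Every estimator therefore fails on some bounded data that determine the parameter in question. Convergence results for these classes must assume more than identifiability, for instance PE.

\item[R3.] \emph{The class must be chosen in advance.} By Proposition \ref{pro5}(b), no estimator is complete for two spaces $\cL_p$ with different finite exponents, or for both $\cE$ and $\cL_2$. An unknown rate or exponent can be handled by passing to the union of the classes, as was done above. Identifiability is then understood with respect to the union.

\item[R4.] \emph{Convexity cannot be dropped from Proposition \ref{pro1}.} Take $n=q=1$ and $\cW=\cL_{1/2}\cap\cL_\infty$, which is an $F_\sigma$ set by Fatou's lemma. Let $m=(1+t)^{-2}\notin\cW$. A complete deterministic estimator that is affine in $y$ would give continuous linear functionals $\Lambda_j$ on $\cC$ with $\Lambda_j(m)\to1$ and $\Lambda_j(w)\to0$ for all $w\in\cW$.

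The space $\cW$ is complete for the invariant metric induced by $\sup|w|+\int|w|^{1/2}$. By the Banach--Steinhaus theorem there is $B$ with $|\Lambda_j(w)|\le B\sup|w|$ for all $j$ and all $w$ supported in an interval of length two. A partition of unity writes $m=\sum_kw_k$ with such signals and $\sum_k\sup|w_k|<\infty$. Dominated convergence gives $\Lambda_j(m)\to0$, a contradiction. For this regressor one therefore needs randomisation, as in Proposition \ref{pro3}, or nonlinearity in $y$, as in Proposition \ref{pro4}.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Parameter Estimation of Perturbed Factorisable Regressions}
\label{sec3}

We now turn to
\begin{equation}
\label{fac}
\bfy(t)=\bfm(t)\psi(\theta)+w(t),\qquad w\in\cW,
\end{equation}
where $\bfy:\rea_+\to\rea^n$ and $\bfm:\rea_+\to\rea^{n\times Q}$ are continuous and measured, and $\psi:\rea^q\to\rea^Q$ is continuous and known. The parameters that could have produced the data form the set
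\[
\Theta:=\{\vartheta\in\rea^q\;|\;\bfm[\psi(\vartheta)-\psi(\theta)]\in\cW\}.
\]
No method can distinguish between its elements.

\subsection{The partially monotonic case}
\label{subsec31}

As in Proposition 4 of \cite{ABOP}, suppose that $\psi=\col(\psi_g,\psi_b)$, where $\psi_g:\rea^q\to\rea^q$ is smooth and
\[
(a-b)^\top P[\psi_g(a)-\psi_g(b)]\ge\mu|a-b|^2\qquad\text{for all }a,b\in\rea^q,
\]
for some $P>0$ and $\mu>0$. Split $\bfm=[\,\bfm_g\ \ \bfm_b\,]$ accordingly, and assume that
\begin{equation}
\label{good}
\bfm_gv_g+\bfm_bv_b\in\cW\quad\Longrightarrow\quad v_g=0.
\end{equation}
This says that the first $q$ entries of $\eta:=\psi(\theta)$ are identifiable in the linear regression $\bfy=\bfm\eta+w$. For any $F_\sigma$ class, a complete estimator from Section \ref{sec2} thus gives $\tilde\eta_g:=\hat\eta_g-\psi_g(\theta)\to0$. We may take $\hat\eta_g$ piecewise constant by sampling it at integer times. The law
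\[
\dot{\hat\theta}=P[\hat\eta_g-\psi_g(\hat\theta)]
\]
satisfies $\frac{d}{dt}|\tilde\theta|^2\le-\mu|\tilde\theta|^2+|P\tilde\eta_g|^2/\mu$, so $\tilde\theta(t)\to0$.

\begin{remark}
The hypothesis of \cite{ABOP} is $\det\{\Phi\}\notin\cL_2$, where $\Phi=\mathbf{M}_b^\perp\mathbf{M}_g$, the matrices $\mathbf{M}_g,\mathbf{M}_b$ are the extensions of $\bfm_g,\bfm_b$, and $\mathbf{M}_b^\perp$ is a left annihilator of $\mathbf{M}_b$. Assume that $\bfm$ and $\mathbf{M}_b^\perp$ are bounded and that the operators are as in R1. Since $\Phi v_g=\mathbf{M}_b^\perp(\mathbf{M}_gv_g+\mathbf{M}_bv_b)$, the argument of R1 shows that this hypothesis implies \eqref{good} for every $\cW\subset\cL_2$. In turn, \eqref{good} and monotonicity imply $\Theta=\{\theta\}$.
\end{remark}

\subsection{A result without monotonicity}
\label{subsec32}

Lemma \ref{lem2} controls all vectors $\zeta$ at once, so a single array of size $N=Q+1$ suffices for any $\psi$. Starting from $\nu_0:=1$, define
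\begin{equation}
\label{nl}
\begin{aligned}
x_j&:=\omega_j(\nu_{j-1})\begin{bmatrix}a_j(\bfm e_1)&\cdots&a_j(\bfm e_Q)&a_j(\bfy)\end{bmatrix},\\
V_j(\vartheta)&:=|\vartheta|+\big|R_j\col(-\psi(\vartheta),1)\big|_\infty,\\
\nu_j&:=\max\{\nu_{j-1},\,\min V_j\}.
\end{aligned}
\end{equation}
The minimum exists because $V_j$ is continuous and coercive.

\begin{proposition}
\label{pro6}
Consider \eqref{fac} with $\psi$ continuous and $\cW$ satisfying Assumption \ref{ass1}. Use the tests and weights of Lemma \ref{lem1} in \eqref{array} and \eqref{nl}. Every sequence $\hat\theta_j\in\rea^q$ with $V_j(\hat\theta_j)\le1+\min V_j$ is bounded and has all its limit points in $\Theta$. In particular,
\[
\Theta=\{\theta\}\quad\Longrightarrow\quad\lim_{j\to\infty}\hat\theta_j=\theta.
\]
For a class \eqref{orl} with the tests and weights \eqref{rand}, the same holds almost surely for each fixed $(\bfm,\theta,w)$.
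\end{proposition}

\begin{proof}
We have $x_j\col(-\psi(\vartheta),1)=\omega_j(\nu_{j-1})\,a_j(\bfy-\bfm\psi(\vartheta))$. Suppose that $\nu_j\to\infty$. For $\vartheta=\theta$ this sequence is then bounded, because $w\in\cW$. By Lemma \ref{lem2}, $V_j(\theta)$ is bounded, and hence so is $\nu_j$, a contradiction. Thus $\nu_j\le\bar\nu$ for some $\bar\nu$.

It follows that $V_J(\hat\theta_J)\le\bar\nu+1$ for all $J$. So $|\hat\theta_J|\le\bar\nu+1$ and, by Lemma \ref{lem2},
\[
\omega_j(\bar\nu)\,\big|a_j(\bfy-\bfm\psi(\hat\theta_J))\big|\le3^{Q+1}(\bar\nu+1)\qquad(j\le J).
\]
A limit point $\vartheta$ satisfies this inequality for all $j$. Hence $\bfy-\bfm\psi(\vartheta)\in\cW$, that is, $\vartheta\in\Theta$.

In the randomised case, the proof of Proposition \ref{pro3} with $m=\bfm^\top$ shows that almost surely $w\in\cW'$ and $\cN'=\cN$. On this event $\cW'$ and $\cW$ give the same set $\Theta$, and the first part applies to $\cW'$.
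\end{proof}

\begin{remark}
A selection of near-minimisers need not be continuous in the data. The average \eqref{mean}, formed with $V_j$, is continuous, and it recovers every coordinate that is constant on $\Theta$.
\end{remark}

As an illustration take $\cW=\cE$, which satisfies Assumption \ref{ass1}, and
\[
\bfm(t)=\frac{1}{1+t}\begin{bmatrix}1&\sin t\end{bmatrix},\qquad
\psi(\theta)=\col(\theta^2,\ \theta^3-\theta).
\]
The regressor is square integrable, and no nonzero linear combination of the entries of $\psi$ is monotonic. Nevertheless $\Theta=\{\theta\}$ for every $\theta\ne\pm1$, so the estimates converge. The two remaining values have the same image under $\psi$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding Remarks and Future Research}
\label{sec4}

Causal estimators that are continuous in the data can recover all the identifiable parameters of a linear regression exactly when the linear space of disturbances is an $F_\sigma$ set. For increasing unions of closed convex sets this is achieved by DREM, and its non-square-integrability condition coincides with identifiability. Random sampling gives finite-dimensional designs for classes of Orlicz type, and the same triangular array handles factorisable nonlinear regressions.

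The results are asymptotic, and a rate is proved only in Proposition \ref{pro2} under PE. The internal states may grow without bound, and the constants in Lemma \ref{lem2} are exponential in the number of parameters. The monotonic decay of each error, which the estimator of \cite{ABOP} enjoys for exact data, is not guaranteed here. The almost sure statements require data that do not depend on the random draws, so they do not cover closed-loop operation.

Two questions are left open. The first is whether every class \eqref{orl} admits a complete estimator that is both deterministic and finite-dimensional. The second is to characterise the classes that admit a complete deterministic estimator affine in $y$. By Proposition \ref{pro1} and R4, they include those of Assumption \ref{ass1} but not all $F_\sigma$ classes.

\end{document}
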